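# Solving parity constraints beyond the mean-field threshold: The dynamics of walk-SAT for large $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field descriptions of pure walk-SAT on random $K$-XOR-SAT place the onset of exponential solution times at $\alpha=1/K$ clauses per variable. Simulations agree with this value already for $K=3$. We ask whether it is exact, and prove that it is not once $K$ is sufficiently large. The first two corrections in $1/K$ cancel, but the third does not: the onset lies at
$$\frac1K+\frac{41}{108\,K^4}+O\!\left(\frac{(\ln K)^{C}}{K^5}\right).$$
Below this window the expected solution time is linear, from every initial assignment. Above it, up to $\alpha=2/K$, the solution time is exponential.

## I. Introduction

A local search algorithm can become exponentially slow at densities where a random formula still has a simple solution space. For the pure walk-SAT algorithm this was described by Barthel, Hartmann and Weigt [1] and by Semerjian and Monasson [2]. Both groups found a dynamical threshold $\alpha_d$ between linear and exponential solution times, and estimated it by neglecting correlations.

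The quality of the estimate depends strikingly on the model. For 3-SAT the simplest approximation gives $7/3$, against a numerical value near $2.7$. For $K$-XOR-SAT it gives $1/K$. At $K=3$ this matches the simulations of Ref. [1], and the refined rate equations of that paper leave it unchanged. For $K=2$ it is the percolation threshold. One may therefore suspect that $\alpha_d=1/K$ is an identity.

Rigorous results have been much coarser than this question requires. On random $K$-SAT, walk-SAT is known to be fast up to density $1.63$ for $K=3$ [3], and up to a constant times $2^K/K$ for large $K$ [4]. It is exponentially slow above a constant times $2^K\ln^2K/K$ [5]. Linear time on random 2-SAT is proved in Ref. [6]. For XOR-SAT, Istrate, Bonchiş and Marin [7] treat the unsatisfied clauses as annihilating particles and obtain bounds under worst-case drift conditions. The closest threshold theorem concerns the contact process on random graphs, whose critical value Nam, Nguyen and Sly [8] determined to leading order in the degree, building on Ref. [9].

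In this paper we locate the threshold for random $K$-XOR-SAT three orders beyond the leading one, for large $K$. The relative error of the value $1/K$ turns out to be of order $K^{-3}$, and the algorithm does better than predicted.

Section II defines the model and states the result. In Sec. III we calculate the drift of the energy on the limiting tree. Sections IV and V deduce the linear-time and the exponential-time behavior on finite formulas. Open questions are collected in Sec. VI.

*Note:* In Sec. IV D we give some subtrees a fresh copy at every entry and keep a single copy of the others. The same device appears, for the contact process, in the recent preprint [10]. The product formula for the single copies goes back to Ref. [9]. We prove the version needed here in full.

## II. The model

### A. Pure walk dynamics on random $K$-XOR-SAT

The formula has $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause prescribes a uniformly random parity for a uniformly random set of $K$ variables. In one step the algorithm selects an unsatisfied clause uniformly and flips a uniformly chosen variable of it. There are no greedy steps and no restarts.

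The abbreviation *whp* means with probability tending to one as $N\to\infty$, at fixed $K$ and $\alpha$.

**Theorem.** *There are absolute constants $C_0,K_0$ such that the following holds for $K\ge K_0$. Put*
$$\alpha_*=\frac1K+\frac{41}{108K^4},\qquad \gamma=\frac{(\ln K)^{C_0}}{K^5}.$$

1. *If $0<\alpha\le\alpha_*-\gamma$, then whp the formula is such that, from every initial assignment, the expected number of steps to a solution is at most $K^{36}N$.*
2. *If $\alpha_*+\gamma\le\alpha\le2/K$, there is $\zeta=\zeta(K,\alpha)>0$ such that whp the algorithm, started from a random assignment, finds no solution within $e^{\zeta N}$ steps.*

Throughout, $K$ is large and
$$c=K\alpha,\qquad c_*=K\alpha_*,\qquad \varepsilon=1/K,\qquad\Delta=\ln K .$$
The letter $C$ denotes absolute constants. A quantity is *negligible* if it is $O(K^{-p})$ for every fixed $p$, uniformly in $c\le2$.

The degree $d_i$ of variable $i$ is the number of clauses containing it. Two clauses are adjacent if they share a variable, and distances refer to this adjacency. A clause is *good* if all its variables have degree at most $\Delta$, and *bad* otherwise.

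### B. Continuous time and linearity

Let $\sigma$ be the set of unsatisfied clauses, viewed as a vector over $\mathbb F_2$. Its size $U=|\sigma|$ is the energy. Let $\partial i$ be the set of clauses containing $i$.

Give each pair $(a,i)$ with $i\in a$ a Poisson clock of rate $\varepsilon$. When it rings, set
$$\sigma\ \longrightarrow\ \sigma+\sigma(a)\,\partial i. \tag{1}$$
The jump chain of this process is walk-SAT. For fixed clocks, $\sigma_t$ is a linear function of $\sigma_0$, as in any cancellative particle system [11].

### C. Standard facts on random formulas

We use three facts.

- **(F1)** For $\alpha$ below a constant that tends to one as $K\to\infty$, the clauses are whp linearly independent [12]. The formula and all its subformulas are then solvable for any parities. Thus (1) reaches $\sigma=\emptyset$ in finite expected time from every $\sigma$.
- **(F2)** Consider a bounded or polynomially bounded function of the ball of fixed radius around a clause. Its average over all clauses converges in probability to its mean on the *Poisson tree*. In this tree each variable has, besides its parent clause, an independent Poisson$(c)$ number of child clauses. In particular, the fraction of clauses within a fixed distance of a bad clause is whp negligible.
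- **(F3)** Let $c\le1.01$. Until it has met $N^{1/5}$ variables, a breadth-first search tree is dominated by the Poisson tree with parameter $1.05$. The number of clauses within depth $\ell$ of the latter has $p$-th moment $O_p((1.05K)^{p\ell})$. Whp every ball of radius $\rho=\lfloor\ln N/(10\ln K)\rfloor$ has at most $N^{1/5}$ variables, and its clause–variable graph has at most one cycle.

The last assertion follows from the moment bound and a union bound, since two collisions in such a search have probability $O(N^{-6/5})$.

## III. The dynamics on the tree

### A. The value given by the rate equations

It is instructive to see first why Ref. [1] finds no correction. Its rate equations govern the joint law of the numbers $s$ and $u$ of satisfied and unsatisfied clauses containing a variable. In a stationary solution with $\langle u\rangle>0$, the equations for $\langle u\rangle$ and $\langle us\rangle$ give
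$$\langle us\rangle=\langle u^2\rangle,\qquad \langle s(s-1-u)\rangle=\langle s\rangle .$$
Since $s+u$ is Poisson$(c)$, it follows that $c(c-1)=4\langle u^2\rangle-2\langle u\rangle$. For every $K$, such a plateau requires $c>1$ and can vanish only as $c\to1$.

We now keep the correlations that these equations omit. No approximation is made in what follows.

### B. Uncovering the tree

Run the dynamics on the Poisson tree, and uncover the child clauses of a variable only when it is first flipped. We then call the variable *used*. The state consists of the used variables, the clauses containing them, and the status of these clauses. It is a finite tree, which we root at the first used variable.

For a used variable $i$, let $X_i=d_i-1$ and let $u_i$ be the number of its unsatisfied clauses. Let $k_b$ be the number of used variables in clause $b$. There are two kinds of moves, which we regard as operators on functions of the state.

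- $R_i$ flips the used variable $i$ again.
- $F_b$ satisfies $b$ and attaches to it a new used variable, with a Poisson$(1)$ number of unsatisfied children.

At $c=1$ the generator is exactly $L=L_0+\varepsilon L_1$, where
$$L_0=\sum_{b\in\sigma}(F_b-1),\qquad L_1=\sum_{b\in\sigma}\ \sum_{i\in b\ \mathrm{used}}(R_i-F_b). \tag{2}$$
For general $c$, the generator $L$ is obtained by changing the Poisson mean in $F_b$ to $c$. The symbols $L_0$ and $L_1$ always refer to mean one.

Call a history *tame* if all used variables have degree at most $\Delta$ and no clause has been selected more than $\Delta$ times.

*For fixed $p$, the first $K^p$ steps are tame except with negligible probability.* For the degrees this is the Poisson tail. A clause $b$ selected more than $\Delta$ times must have been made unsatisfied again at least $\lfloor\Delta\rfloor$ times, each time by a neighbor choosing their shared, already used variable. While the history is tame, the neighbors of $b$ are selected at most $2\Delta^3$ times in total. Each selection makes that choice with probability $\varepsilon$. The resulting bound $(2\Delta^3\varepsilon)^{\lfloor\Delta\rfloor}$ stays negligible after summation over $b$.

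A function of the state is *local* if it has the form $\sum_i h(T_i)$. Here $i$ runs over the used variables, and $T_i$ is the part of the state beneath $i$, down to a fixed depth. We require that $h$ be independent of $K$ and $c$, be polynomially bounded in the size of $T_i$, and vanish when $T_i$ has no unsatisfied clause. The root may have its own $h$. Sums over patterns of bounded diameter take this form if each pattern is assigned to the lowest variable above all its clauses.

In a tame state a local function is $O(\Delta^CU)$. One step changes it by $O((\Delta+X)^C)$, where $X$ is the number of clauses uncovered in that step.

Under $L_0$ the state is a critical branching process, and each $T_i$ evolves autonomously. For a local function $f=\sum_ih(T_i)$, put
$$\hat h(T)=\mathbb E_T\int_0^\infty h(T(t))\,dt,\qquad \hat f=\sum_i\hat h(T_i),$$
where the expectation refers to $L_0$. Every clause within the fixed depth is selected at most once, after an exponential time. Hence $\hat h$ is polynomially bounded and $\hat f$ is local. New variables appear at rate $U$, so
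$$L_0\hat f=-f+\kappa(f)\,U, \tag{3}$$
where $\kappa(f)$ is the mean of $\hat h$ at a newly created variable.

### C. Three corrections to the energy

Following the perturbed test function method [13], we add local terms to $U$ until its drift is proportional to $U$, up to a small error. Note that $L_0U=0$.

*First order.* Put
$$\Phi_1=\sum_iu_i(X_i-u_i).$$
Lowering $u_i$ by one changes its term by $2u_i-d_i$, and a new variable contributes zero. Therefore
$$L_1U=\sum_iu_i(d_i-2u_i)=-L_0\Phi_1. \tag{4}$$

*Second order.* Consider an unordered pair of used variables $i,j$ in a common clause $z$. Let $A$ and $B$ count the unsatisfied clauses other than $z$ at $i$ and at $j$, and write
$$\Lambda=A(X_j-1)+B(X_i-1).$$
For unsatisfied $b\ni i$, the moves $R_i$ and $F_b$ give the term of $i$ in $\Phi_1$ the same value, $(d_i-u_i)(u_i-1)$. They differ on the term of $j$ only if $b\ne z$, and then by $(-1)^{\sigma(z)}(X_j-1-2B)$. Thus
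$$L_1\Phi_1=\sum_{\rm pairs}(-1)^{\sigma(z)}(\Lambda-4AB).$$
Define $\Psi=\sum_{\rm pairs}\psi$ by
$$\psi=\begin{cases}\Lambda-2AB,& z\text{ satisfied},\\[2pt] \tfrac23AB,& z\text{ unsatisfied}.\end{cases} \tag{5}$$

Under $L_0$ each unsatisfied clause becomes satisfied at rate one. In both cases of (5), this gives an existing pair the drift $-(-1)^{\sigma(z)}(\Lambda-4AB)$. New pairs are attached to $i$ at rate $u_i$. They have $A=u_i-1$ and $B=X_j$, so their mean value is $d_i-2u_i$. By (4), the function $\Phi_2=\Phi_1+\Psi$ therefore satisfies
$$L_0\Phi_2+L_1\Phi_1=0. \tag{6}$$

*Third order.* Let
$$f=(L_0+L_1)\Psi=\sum_v u_v(R_v-1)\Psi-\sum_{b\in\sigma}(k_b-1)(F_b-1)\Psi, \tag{7}$$
and put $\Phi_3=\Phi_2+\Psi+\hat f$. Equations (3) and (6) give
$$L_0\Phi_3+L_1\Phi_2=\kappa(f)\,U. \tag{8}$$

### D. The constant $41/108$

To find $\kappa(f)$ we evaluate (7) on the branching process. There every unsatisfied clause has $k_b=1$, so the second sum vanishes. Every satisfied clause $z$ carries exactly one pair, with $i$ above and $j$ below it.

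Each generation contains one clause on average. It thus suffices to integrate the contribution of a single clause $z$ over the time $t$ since it was selected. By Poisson size-biasing, $z$ and its ancestors have independent Poisson$(1)$ numbers of siblings, each with an independent progeny.

Let $t'$ be the exponential time for which $z$ waited before its selection. Put $r=e^{-t}$ and $p=e^{-t-t'}$. Let $A'$ and $B'$ count the satisfied siblings and the satisfied children of $z$. Given $t'$, the numbers $A,A',B,B'$ are independent Poisson variables with means $p,\,1-p,\,r,\,1-r$, and
$$\psi=A(B'-1)+A'B .$$
Averaging over $t'$ replaces $p$ by $r/2$ and $p^2$ by $r^2/3$. Five kinds of variables $v$ change $\psi$.

- *The lower variable $j$.* It flips at rate $B$, and $\psi$ becomes $\frac23AB'$. The mean contribution is $\frac23pr(1-r)+pr^2-(1-p)(r+r^2)$. This gives
$$\int_0^\infty\left(-r-\tfrac16r^2+\tfrac23r^3\right)dt=-\tfrac{31}{36}.$$
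- *The upper variable $i$.* It flips at rate $A$, and $\psi$ becomes $\frac23(A'+1)B$. The mean contribution is $\frac43r(p+p^2)$. This gives
$$\int_0^\infty\left(\tfrac23r^2+\tfrac49r^3\right)dt=\tfrac{13}{27}.$$
- *A variable beneath a child of $z$.* The total rate has mean $tr$. The change $A'-A$ is independent of it. This gives $\int_0^\infty tr(1-r)\,dt=\frac34$.
- *A variable beneath a sibling of $z$.* The total rate has mean $\mathbb E[(t+t')p]=r(\frac t2+\frac14)$. The change $B'-1-B$ is independent of it and has mean $-2r$. This gives $-\frac12$.
- *The variable above the parent clause of $i$.* Its rate has mean $r/4$, and the change is again $B'-1-B$. This gives $-\frac14$.

The last three contributions cancel, and
$$\kappa(f)=-\frac{31}{36}+\frac{13}{27}=-\frac{41}{108}. \tag{9}$$

### E. Extinction and growth

Let $\Phi=U+\varepsilon\Phi_1+\varepsilon^2\Phi_2+\varepsilon^3\Phi_3$. In a tame state, $\Phi=(1+O(\varepsilon\Delta^C))U$.

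Changing the Poisson mean from $1$ to $c$ adds $(c-1)\sum_{b\in\sigma}(1-\varepsilon k_b)$ to the drift of $U$. It changes the drift of each $\Phi_k$ by $O(|c-1|\Delta^CU)$. By (4), (6), (8) and (9), the mean increment of $\Phi$ per step is
$$\frac{L\Phi}{U}=c-c_*+O\!\left(\Delta^C\big(\varepsilon|c-c_*|+\varepsilon^4\big)\right). \tag{10}$$

Stop the chain when $U=0$ or tameness fails. Count as zero the increment of a step that uncovers a degree above $\Delta$. This changes (10) negligibly and bounds all increments by $\Delta^C$. If $C_0$ is large enough, the drift is at most $-\varepsilon^4$ in case 1 of the Theorem and at least $\varepsilon^4$ in case 2.

**(T1)** *In case 1, start from one unsatisfied clause. Except with negligible probability, the process ends in fewer than $K^9$ steps and never makes a bad clause unsatisfied.*

The first claim is Azuma's inequality, with failure probability $\exp(-K/\Delta^C)$. For the second, note that the unused variables of a newly uncovered clause have independent degrees $1+{\rm Poisson}(c)$.

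**(T2)** *In case 2, let $w$ be a variable of the top clause of the Poisson tree. Start from $\sigma=\partial w$, with $w$ used. There is a deterministic $T\le K^{10}$ such that, with probability at least $K^{-16}$, the history up to time $T$ is tame, has at most $K^{90}$ steps, and ends with $U\ge K^{85}$.*

Indeed, the drift and increment bounds make $\exp(-\varepsilon^5\Phi)$ a supermartingale. The process therefore survives tamely for $n_1=K^{90}$ steps with probability at least $\varepsilon^5/3$. By Azuma's inequality we may also assume that $U\ge\varepsilon^4n/4$ after $n$ steps, for all $K^9\le n\le n_1$. Tameness gives $U\le2\Delta n_1$.

Condition on such a jump chain. The holding times have means $1/U$. With probability at least $1/2$, all $n_1$ steps occur before time $K^{10}$ and the second half of them takes time at least $1/(8\Delta)$. So the expected length of the set of suitable times in $[0,K^{10}]$ exceeds $K^{-6}$, and averaging gives $T$.

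## IV. The linear-time behavior

We now prove case 1. Statement (T1) alone does not suffice, because rare regions with large degrees could stay active for a long time and keep exciting their surroundings.

Let $V(\sigma)$ be the expected number of steps from $\sigma$, and put $v(a)=V(\{a\})$. These are finite by (F1). Since $V=\mathbb E\int|\sigma_t|\,dt$, linearity gives
$$V(\sigma+\sigma')\le V(\sigma)+V(\sigma'). \tag{11}$$
For vectors indexed by clauses we use the norm $\|x\|^2=M^{-1}\sum_ax(a)^2$. By (11), it is enough to show that $\|v\|\le2K^{36}$ whp. Inequalities between vectors or matrices are meant entrywise.

### A. Excitations leave small sets

For $a\ne b$, put
$$J(a,b)=|a\cap b|,\qquad \hat J(a,b)=\sum_{i\in a\cap b}1/d_i,$$
with zero diagonals. Whp the restriction of $\hat J$ to every set $F$ of at most $K^{-3}M$ clauses satisfies
$$\|\hat J_F\|\le3\sqrt K. \tag{12}$$

To see this, expose the $Kn$ variable positions of $n$ clauses in turn. Each repeats an earlier variable with probability at most $2n/M$. The probability that some set of $n\le K^{-3}M$ clauses has $2n$ repeats is thus at most $\sum_n(e^3K^2n/M)^n=o(1)$.

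Otherwise, every $F'\subset F$ has total edge weight at most $|F'|$ under $\hat J$. We can then order $F$ so that each clause has weight at most $2$ towards later ones. All row sums of $\hat J$ are at most $K$. Each triangular half of $\hat J_F$ therefore has norm at most $\sqrt{2K}$, which proves (12). This last argument is that of Hayes [14].

Let $P(a,b)=\varepsilon J(a,b)$ for good $a$, and let the rows of bad clauses be zero. The row and column sums of $P$ are at most $\Delta$, and $P\le\varepsilon\Delta\hat J$.

A vector $x\ge0$ exceeds $K^3\|x\|$ on at most $K^{-6}M$ clauses. Apply (12) to these clauses together with their good neighbors. This shows that $Px$ is at most $K^3\Delta\|x\|\mathbf 1$ plus a nonnegative vector of norm at most $K^{-0.4}\|x\|$. Iteration gives
$$P^kx\le2K^3\Delta^k\|x\|\mathbf 1+r_k,\qquad\|r_k\|\le K^{-0.4k}\|x\|. \tag{13}$$
Summing the exponential series, we get
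$$e^{P-I}x\le2K^4\|x\|\mathbf 1+r,\qquad\|r\|\le\|x\|/2. \tag{14}$$

### B. Reduction to the bad clauses

Start from a single good clause $a$. Stop at step $K^9$, at time $K^{10}$, or when a bad clause becomes unsatisfied, whichever comes first. Up to and including this moment, $U\le K^{10}$.

Let $Q(a,b)$ be the probability that $b$ is unsatisfied at the stop. Let $g_t(a,b)$ be the probability that $b$ is unsatisfied at time $t$ and no stop has occurred earlier. Rows of bad clauses are again zero. By (11),
$$v\le K^9\mathbf 1+Qv\quad\text{on the good clauses}. \tag{15}$$
By (T1) and (F2), $\|Q\mathbf 1\|$ is whp negligible.

We also need a polynomial bound on $\|Q\|$. Ignoring cancellations gives $\dot g_t\le g_t(P-I)$. Hence $\|g_t\|\le K$ for $t\le1$, and (14) yields
$$\|g_{t+1}\|\le2K^{14}+\|g_t\|/2 .$$
So $\|g_t\|\le4K^{14}$ for all $t$. A clause that is unsatisfied after a step either was so before or has been toggled by a neighbor. Therefore
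$$Q\le g_{K^{10}}+\int_0^{K^{10}}g_t\,(K^{10}I+P)\,dt,\qquad\text{and so}\qquad\|Q\|\le K^{35}.$$

Let $v_{\rm bad}$ equal $v$ on the bad clauses and zero elsewhere. The rest of this section will show that whp
$$\|v_{\rm bad}\|\le1+K^{-40}\|v\|. \tag{16}$$

Assume this for now. Conditioning on the first step gives $v\le Pv+\mathbf 1+v_{\rm bad}$. Iterating 100 times and using (13) and (16), we find
$$v\le2K^3\Delta^{100}\|v\|\mathbf 1+r,\qquad\|r\|\le3\Delta^{100}\big(2+K^{-40}\|v\|\big).$$
Insert this in the right-hand side of (15) and add (16). The result is $\|v\|\le K^{36}+\|v\|/2$, as required.

### C. The neighborhood of a bad clause

Fix a clause $a$ and a ball $H$ around it whose clause–variable graph has at most one cycle. Choose a breadth-first tree of this graph, rooted at $a$. It omits at most one edge.

The *slots* of a clause $b$ are its variables other than its tree parent. The *family* of a slot $j$ is the set of tree children of $j$ if $j$ is a tree child of $b$, and is empty otherwise. We call a slot *downward* unless it is the variable on the omitted edge.

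A cycle, if present, consists of two arms of equal length between its highest and its lowest node. Identify the nodes of equal depth on the two arms. This folds the graph into a tree. The *bags* are $\{a\}$ and the nonempty sets of clauses lying directly beneath a variable node of the folded tree. They form a rooted tree with the following properties.

- Adjacent clauses lie in the same bag, or in a bag and its parent.
- Each non-root bag is the union of at most two families.
- At most two clocks of the parent bag flip a variable that occurs in a given child bag. We call them its *inputs*. Different children have different inputs.
- Each clause $z$ has $\sum_yJ(y,z)\le2$, where $y$ runs over the parent bag.

Write $n_\beta$ for the size of bag $\beta$, and $H_\beta$ for its union with all its descendants.

We dominate (1) by a monotone particle process $\eta$. When $(b,i)$ rings and $b$ is occupied, $b$ is vacated and all other clauses containing $i$ become occupied. Let $G_\beta(x,y)$ be the expected time for which $y$ is occupied when $\eta$ runs on $H_\beta$ from $\{x\}$.

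We first bound the cost of emptying a bag. Define, from the bottom up,
$$\tau_b=10\times\big(\text{the }\lceil K/4\rceil\text{-th smallest }\tau_j\text{ among the slots }j\text{ of }b\big). \tag{17}$$
Here $\tau_j$ is the product of $\tau_{b'}$ over the family of $j$, and empty products equal one. Likewise $\tau_\beta$ is the product over the bag $\beta$.

Start $\eta$ from $\{b\}$. Let $\pi_b$ be the expectation of $e^{-\text{(sum of all particle lifetimes)}}$ on the event that every particle chooses a downward slot. Then
$$\pi_b=\frac\varepsilon2\sum_{j\text{ downward}}\ \prod_{b'\text{ in the family of }j}\pi_{b'},$$
and induction gives $\pi_b\ge1/\tau_b$. Cascades from different clauses of a bag are disjoint. Put $h_\beta=\ln(2\tau_\beta)$. Starting from all of $\beta$, we obtain
$$\mathbb P(\eta\text{ makes only downward moves and dies by time }h_\beta)\ \ge\ \frac1{\tau_\beta}-e^{-h_\beta}=\frac1{2\tau_\beta}. \tag{18}$$

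### D. Occupation times

We define further numbers from the bottom up. In these formulas $\mu$ runs over the children of $\beta$. A child is *light* if $\varepsilon^2Z_\mu\le1$, and *heavy* otherwise.
$$\begin{aligned}
s_\beta&=\tau_\beta^4\prod_{\mu\text{ light}}e^{4\varepsilon^2Z_\mu}\prod_{\mu\text{ heavy}}(1+2\varepsilon s_\mu),\\
m_\beta&=\min(2\varepsilon n_\beta s_\beta,\,5K),\qquad w_\beta=3K^{0.9}n_\beta m_\beta,\\
W_\beta&=1+\sum_\mu w_\mu^{20}W_\mu,\qquad Z_\beta=n_\beta^{40}s_\beta^{40}W_\beta .
\end{aligned} \tag{19}$$
A *return* from $\beta$ is a move of a particle in $\beta$ through a variable shared with the parent bag. We prove three statements by simultaneous induction.

**(a)** $G_\beta(x,y)\le s_\beta$ for $x,y\in\beta$.

**(b)** If $x\in\beta$ and $z$ lies in a descendant bag $\nu$, then $G_\beta(x,z)$ and $G_\beta(z,x)$ are at most $s_\beta\prod m_\mu$. The product runs over the path from $\beta$ to $\nu$, excluding $\beta$.

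**(c)** For $\eta$ on $H_\beta$, started from any subset of $\beta$, the time of the last return has mean at most $2\varepsilon Z_\beta$. This time is zero if there is no return.

*Proof of (a).* Consider the block of bags reached from $\beta$ through heavy children. For each light child $\mu$ of a bag in this block, attach to every ring of an input an independent copy of $\eta$ on $H_\mu$. The copy starts from the clauses that this ring would occupy. It is switched on if the ringing clause is occupied, and its returns then act on the parent bag.

The modified process dominates $\eta$: let each particle of $\eta$ follow one of the modified particles on its clause. We treat the entire history of a copy as a mark of its ring.

For each bag of the block, from the bottom up, we construct a *busy period*. For $\beta$ this is a stopping time $T_\beta$ of its inputs and of the marked clocks in and beneath it, with $\mathbb ET_\beta\le s_\beta$. Its defining property is that particles placed in $\beta$ initially, or by inputs before $T_\beta$, have no descendants in $\beta$ after $T_\beta$. Descendants are taken within $H_\beta$. This property implies (a).

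A light child is *pending* from each input ring until the last return of the attached copy. A heavy child is pending during successive busy periods, each starting at the first input ring after the previous one has ended. All input rings count here, whether or not their clause is occupied.

These processes are independent for different children. For a light child we have an infinite-server queue, whose idle probability tends to a limit of at least $e^{-4\varepsilon^2Z_\mu}$ by (c). For a heavy child we have an alternating renewal process, with limit at least $1/(1+2\varepsilon s_\mu)$. Hence no child is pending during a long-run fraction of time at least $\tau_\beta^4/s_\beta$.

Put $t_0=0$. Let $t_{k+1}$ be the first time from $t_k+h_\beta$ on at which no child is pending. These cycles are independent and identically distributed, and each contains at most $h_\beta$ idle time. Their mean length is thus at most $h_\beta s_\beta/\tau_\beta^4$.

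Call cycle $k$ successful if the event in (18) occurs from time $t_k$ and no input of $\beta$ rings during $[t_k,t_k+h_\beta]$. This has probability at least $(2\tau_\beta)^{-1-2\varepsilon}$. Let $T_\beta=t_k+h_\beta$ for the first successful $k$.

Particles beneath $\beta$ at time $t_k$ produce no further return, because no child is pending. Those in $\beta$ die out by $T_\beta$. Finally, Wald's identity and $\tau_\beta\ge10$ give
$$\mathbb ET_\beta\le(2\tau_\beta)^{1+2\varepsilon}\,h_\beta s_\beta/\tau_\beta^4\le s_\beta .$$

*Proof of (b).* A particle occupies a given adjacent clause one time unit later with probability at least $\varepsilon(1-e^{-1})e^{-1}\ge\varepsilon/5$. Moving either argument of $G_\beta$ to an adjacent clause therefore changes it by a factor of at most $5K$. With (a), this proves (b) as long as $m_\mu=5K$ along the path.

Otherwise, let $\mu$ be the first bag on the path with $m_\mu<5K$. Decomposing a line of descent at its last entry into $H_\mu$ gives
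$$G_\beta(x,z)\le\sum_{y\text{ in the parent of }\mu}\ \sum_{y'\in\mu}G_\beta(x,y)\,\varepsilon J(y,y')\,G_\mu(y',z).$$
Now use $\sum J(y,y')\le2n_\mu$ and the statements for $\mu$. For $G_\beta(z,x)$, decompose at the first exit from $H_\mu$ instead.

*Proof of (c).* Let $p_t(x,y)$ be the occupation probability. A union bound over the position at an intermediate time gives the matrix inequality $t\,p_t\le\int_0^tp_sp_{t-s}\,ds$.

Bound the last return time by the sum of all return times. By (a) and (b), its mean is at most
$$2\varepsilon\sum_{x,y\in\beta}\sum_zG_\beta(x,z)G_\beta(z,y)\le2\varepsilon n_\beta^2s_\beta^2\sum_\nu n_\nu\prod m_\mu^2 ,$$
where $\nu$ runs over $\beta$ and its descendants. Since $w_\mu\ge K^{-0.1}$, we have $n_\mu m_\mu^2\le w_\mu^{20}$. The last sum is thus at most $n_\beta W_\beta$. This proves (c) and completes the induction.

### E. Averaging over the formula

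The definitions (19) imply
$$Z_\beta\le\tau_\beta^{200}\prod_\mu(1+C\varepsilon^2Z_\mu). \tag{20}$$
To check this, use
$$n_\beta\le\tau_\beta,\qquad W_\beta\le\prod_\mu(1+w_\mu^{20}W_\mu),\qquad w_\mu^{20}W_\mu\le6^{20}\varepsilon^2Z_\mu .$$
These bounds handle light children, and heavy children with $\varepsilon s_\mu\le1$. For the other heavy children, $m_\mu\le5K$ bounds the factor by
$$(3\varepsilon s_\mu)^{40}\big(1+(15n_\mu)^{20}K^{38}W_\mu\big)\le C\varepsilon^2Z_\mu .$$

Next we remove the folding. On the breadth-first tree define
$$Y_b=\tau_b^{400}\prod_{j\text{ slot of }b}(1+\varepsilon^{3/2}Y_j),$$
where $Y_j$ is the product over the family of $j$. Induction in (20) gives
$$Z_\beta\le\prod_{b\in\beta}Y_b^{1/2}. \tag{21}$$
For a child bag made of one family, use $(1+C\varepsilon^2\sqrt{Y_j})^2\le1+\varepsilon^{3/2}Y_j$. For one made of two families, use Cauchy–Schwarz:
$$\big(1+\varepsilon^{3/2}\sqrt{Y_jY_{j'}}\big)^2\le(1+\varepsilon^{3/2}Y_j)(1+\varepsilon^{3/2}Y_{j'}).$$

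Both $\tau$ and $Y$ increase when clauses are added to the tree. We claim that on the Poisson tree with parameter $1.05$, cut at any depth,
$$\mathbb E(\tau_bY_b)^{20}\le2\cdot10^{8020}. \tag{22}$$
Assume this for the children of $b$. Then $\mathbb E(\tau_jY_j)^{20}\le C$ for each slot, also conditionally on its family being nonempty. There are two cases.

- If at least $\lceil K/4\rceil$ families are empty, then $\tau_b=10$. This case contributes at most $10^{8020}(1+C\varepsilon^{3/2})^K$.
- The other case has probability at most $e^{-K/C}$, since $e^{-1.05}>1/4$. From (17) we always have $\tau_b\le10\prod_j\tau_j^{2/K}$. Condition on which families are empty. By Jensen's inequality each slot then contributes a factor $1+O(\varepsilon)$. This case contributes at most $Ce^{-K/C}$.

For large $K$, the two bounds give (22).

Let $\ell(a)$ be the least $\ell\ge160$ for which the ball of radius $\ell$ has $Y_a\le K^\ell$, and call that ball $H_a$. For $160\le\ell\le\rho$, the probability that $\ell(a)>\ell$ and the event in (F3) holds is at most $CK^{-20\ell}$, by (22). Hence whp $\ell(a)\le\rho$ for all $a$. Moreover, whp
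$$\sum_{a\text{ bad}}K^{2\ell(a)}|H_a|^2\le K^{-3}M. \tag{23}$$

Indeed, by Cauchy–Schwarz the terms with $\ell(a)=\ell$ have total mean at most
$$MK^{5\ell}\,\mathbb P\big(a\text{ bad},\ \ell(a)=\ell\big)^{1/2}.$$
After division by $M$, the sum over $\ell$ is negligible, and its tails tend to zero uniformly in $N$. Apply (F2) to bounded $\ell$ and Markov's inequality to the tail.

### F. The contribution of the bad clauses

Let $a$ be bad and put $\ell=\ell(a)$. Run (1) on the subformula within distance $\ell-1$ of $a$. Whenever a flip would toggle an outside clause $z$, charge $v(z)$ for it, as (11) allows. Dynkin's formula and domination by $\eta$ give
$$v(a)\le\sum_{y\in H_a}G(a,y)+\sum_zq(a,z)v(z),\qquad q(a,z)=\varepsilon\sum_yG(a,y)J(y,z).$$
Here $G=G_{\{a\}}$. In the definition of $q$, the clauses $y$ and $z$ are at distances $\ell-1$ and $\ell$ from $a$.

Along any path of bags from the root, (19) and (21) give
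$$s_{\{a\}}\prod w_\mu\le Z_{\{a\}}^{1/20}\le K^{\ell/40}.$$
By (a) and (b), the first sum is thus at most $K^\ell|H_a|$. By (23), these sums form a vector of norm at most one.

For the second sum, (b) and $m_\mu\ge2\varepsilon$ give $q(a,z)\le s_{\{a\}}\prod m_\mu$, where the product runs over all $\ell$ bags leading to $z$. The tree path to $z$ enters each bag $\mu$ through a variable of degree at most $n_\mu+2\le3n_\mu$. Consequently
$$q(a,z)\le K^{-0.8\ell}(\hat J_F)^\ell(a,z),\qquad F=\bigcup_{a\text{ bad}}H_a .$$
By (23), estimate (12) applies to $F$. Therefore
$$\|q\|\le\sum_{\ell\ge160}(3K^{-0.3})^\ell\le K^{-40}.$$
This proves (16), and with it case 1 of the Theorem.

## V. The exponential-time behavior

We turn to case 2. Put $n=\lceil K^{-300}M\rceil$ and take $T$ from (T2). We show that an energy of at least $n$ is reproduced after time $20+T$, except with exponentially small probability. This scheme is familiar from the contact process [8]. Since our process is not monotone, we use linearity to control cancellations, in the spirit of Ref. [15].

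### A. Cancellations cannot be complete

Let $a$ be good, let $i\in a$, and let $\lambda$ be an $\mathbb F_2$-linear functional with $\lambda(\partial i)=1$. For every initial configuration containing $a$,
$$\mathbb P\big(\lambda(\sigma_1)=1\big)\ge K^{-4}. \tag{24}$$

To prove this, consider the clocks $(b,j)\ne(a,i)$ with $j\in a$ or $i\in b$. Their total rate is at most $2\Delta$, so with probability at least $K^{-2}$ none of them rings during $[0,1]$. On this event, fix all clocks except $(a,i)$. The outcomes with no ring and with one ring of $(a,i)$ differ by exactly $\partial i$, so one of them has $\lambda=1$. Each has probability at least $\varepsilon e^{-\varepsilon}$, which gives (24).

### B. Growth near an arbitrary set of clauses

For a set $S$ of $n$ clauses, let $\mathcal E(S)$ be the following event. There are $n$ distinct clauses $a$ within distance 19 of $S$, each with a variable $w_a\in a$. The processes started from the sets $\partial w_a$ at time 20 are, at time $20+T$, pairwise disjoint and of size at least $K^{85}$ each.

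We claim that for fixed $S$, over the formula and the clocks,
$$\mathbb P(\mathcal E(S)\text{ fails})\le e^{-Kn/C}. \tag{25}$$

Reveal the clauses of $S$. A *query* of a variable reveals all further clauses containing it, together with their variables. We shall make at most $K^{109}n$ queries. By the Chernoff bound, at most $3K^{109}n$ clauses are revealed, except with a probability absorbed in (25).

Unrevealed clauses remain independent and uniform among those avoiding the queried variables. Within the above budget, each query is therefore within total variation distance $K^{-150}$ of the ideal outcome. That outcome is a Poisson$(c)$ number of clauses whose other variables are all distinct and new.

The clauses of $S$ contain at least $Kn/2$ distinct variables, again except with a probability absorbed in (25). Each query produces $K-1$ new variables with conditional probability at least $1/2$. Proceed in 18 rounds, retaining in each a layer of new variables $K/4$ times as large as the previous one. With the same kind of exception, we obtain $K^{18}n$ unqueried variables in clauses within distance 18 of $S$.

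Now make one trial for each of these variables $i$, in turn.

1. Query $i$, and require exactly one new clause $a$.
2. Choose $w_a\in a\setminus\{i\}$ and query it.
3. Run the process from $\partial w_a$ during $[20,20+T]$, querying variables when they are first flipped.

Abandon the trial if a query produces an old or repeated variable, if $i$ is flipped, or if more than $K^{90}$ steps are needed. The trial succeeds if it ends with at least $K^{85}$ unsatisfied clauses.

Different trials use disjoint sets of clauses, and hence different clocks. On the event in (T2), the clause $a$ uses at most $\Delta$ variables other than $w_a$. By symmetry it avoids $i$ with conditional probability at least $1/2$. Given all earlier trials, the success probability is thus at least
$$\tfrac12ce^{-c}K^{-16}-K^{-59}\ge K^{-17}.$$
The Chernoff bound now proves (25).

There are at most $(eK^{300})^n$ sets $S$. By Markov's inequality and a union bound, whp the formula is such that every $\mathcal E(S)$ has probability at least $1/2$ over the clocks. By (F2) we may also assume that fewer than $n/2$ clauses lie within distance 19 of a bad clause.

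### C. The energy stays extensive

Fix such a formula and any $\sigma_0$ with $|\sigma_0|\ge n$. Choose $S\subset\sigma_0$ of size $n$. Condition on clocks in $[20,20+T]$ for which $\mathcal E(S)$ holds. At least $n/2$ of the clauses $a$ in this event are joined to $S$ by a path of at most 19 steps through good clauses.

Let $b$ be one of the at least $K^{85}$ clauses produced by $\partial w_a$, for such an $a$. The status of $b$ at time $20+T$ is a linear functional $\lambda_b(\sigma_{20})$ with $\lambda_b(\partial w_a)=1$.

Apply (24) 19 times along the path, each time with the status of the next clause as the functional. If the path is shorter, repeat its last clause. Then apply (24) once more, to $\lambda_b$. It follows that $b$ is finally unsatisfied with probability at least $K^{-80}$. Since all these clauses $b$ are distinct,
$$\mathbb E|\sigma_{20+T}|\ge\frac12\cdot\frac n2\cdot K^{85}\cdot K^{-80}\ge3n. \tag{26}$$

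It remains to control the fluctuations. Call $b$ *shielded* if there is no path $b,b_1,\dots,b_r$ of distinct clauses in which $b_r,\dots,b_1$ ring in this order before time $20+T$. Given $\sigma_0$, the event that $b$ is shielded and finally unsatisfied depends only on clocks within distance $r$ of $b$.

On the Poisson tree, the probability of not being shielded is at most $(2K(20+T))^r/r!$. By (F2) we can choose $r$, and then $D$, independently of $N$ with the following property. Whp the expected number of clauses that are unshielded, or have more than $D$ clauses within distance $2r$, is at most $n$.

Count the remaining clauses that are finally unsatisfied. By (26), this count has mean at least $2n$. Its indicators split into at most $D$ classes, each consisting of independent variables. Hoeffding's inequality, applied to each class, gives
$$\mathbb P\big(|\sigma_{20+T}|<n\big)\le e^{-3\zeta N}$$
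for some $\zeta>0$ and all large $N$, uniformly over $|\sigma_0|\ge n$.

A random initial assignment leaves at least $n$ clauses unsatisfied whp. By the Markov property, the process then survives whp for $e^{2\zeta N}$ periods of length $20+T$. While it survives, steps occur at rate at least one, so whp there are more than $e^{\zeta N}$ of them. This proves case 2 and completes the proof of the Theorem. ∎

## VI. Conclusion and outlook

For large $K$, the mean-field threshold of pure walk-SAT on random $K$-XOR-SAT is very accurate but not exact. The calculation shows the origin of both features.

- Repeated flips of a variable do not shift the threshold at relative order $1/K$, by Eq. (4). The interaction of two variables in a clause does not shift it at order $1/K^2$, by Eq. (6).
- At order $1/K^3$ a net loss of unsatisfied clauses remains, by Eq. (9). Rare dense regions do not overturn it, and the algorithm stays linear strictly beyond $\alpha=1/K$.

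Several points remain open. We have not shown that the transition occurs at a single density inside the window of width $2\gamma$. The constant $K_0$ is very large, and the theorem says nothing about small $K$. Formally, the expansion gives $0.338$ at $K=3$, close to the value of about $0.33$ reported in Ref. [1]. More precise simulations could decide whether the threshold exceeds $1/3$ there as well. Finally, greedy steps destroy the linearity of Eq. (1), on which both Secs. IV and V rely, so including them will need a different argument.
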